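# An Efficient Approximation Scheme for the Parallel Machine Scheduling Problem with Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of total weighted completion time on identical parallel machines when machine $i$ may receive at most $q_i$ jobs. All jobs are available at time zero. The number of machines and the capacities $q_i$ are part of the input. For every $\epsilon>0$, we give a deterministic algorithm that violates no capacity and has worst case ratio at most $1+\epsilon$. Its running time is a function of $\epsilon$ times a fixed polynomial in the input length. To our knowledge, approximation schemes were previously known only for a fixed number of machines.

**Key words.** Parallel machine scheduling, capacity constraints, total weighted completion time, approximation scheme.

## 1 Introduction

An instance of our problem consists of $n$ jobs and $m$ identical machines. Job $J_j$ is available at time zero and has a rational processing time $p_j>0$ and weight $w_j>0$. Machine $i$ has an integer capacity $q_i\ge0$, where $\sum_i q_i\ge n$. A feasible schedule gives at most $q_i$ jobs to machine $i$, which runs them one after another without preemption. We seek to minimize $\sum_j w_jC_j$, where $C_j$ is the time at which $J_j$ finishes. We write $P/q_i/\sum w_jC_j$ for this problem.

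Without capacities, Sahni [8] gave a fully polynomial time approximation scheme (FPTAS) for fixed $m$. When $m$ is part of the input, the problem is strongly NP-hard [6, problem SS13]. For this case Skutella and Woeginger [9] gave an *efficient polynomial time approximation scheme* (EPTAS), that is, a scheme in which the degree of the polynomial is independent of $\epsilon$. Epstein and Levin [3] obtained an EPTAS for machines of different speeds.

Capacities were studied for the makespan on two machines by Tsai [12]. For the makespan on any number of machines, Zhang, Wang, Liu and Liu [15] found a 3-approximation, and Chen, Jansen, Luo and Zhang [2] found an EPTAS. For total weighted completion time, Yang, Ye and Zhang [14] used semidefinite programming to obtain the ratio 1.1626 on two machines with a common capacity. Woeginger [13] improved this to an FPTAS, which is the closest earlier result to ours. His dynamic program extends to every fixed $m$, with an exponent that grows with $m$. We know of no earlier approximation scheme for arbitrary $m$, even when all capacities are equal.

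In this paper we prove that **$P/q_i/\sum w_jC_j$ has a deterministic EPTAS for arbitrary $m$ and arbitrary capacities** (Theorem 1). No FPTAS exists in this generality unless P = NP. Our dependence on $1/\epsilon$ is triply exponential, so for fixed $m$ the scheme of [13] remains better in that respect.

There are two obstacles. First, the scheme of [9] schedules jobs with very different ratios $w_j/p_j$ independently, whereas here they compete for the same positions. Second, capacities cannot simply be rounded. Take $(m-1)q$ jobs with $p_j=w_j=1$, one machine of capacity $n$, and $m-1$ machines of capacity $q$. The optimum is at most $(m-1)q^2$, but replacing the capacities $q$ by $q-1$ makes it at least $(m-1)^2/2$.

We therefore solve two separate problems. One fills a bounded number of machines of largest capacity. The other is a linear program in which the remaining machines form large blocks of equal capacity. The two solutions may use the same jobs. A matching argument reconciles them, and the displaced jobs are spread thinly over the blocks.

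## 2 Preliminaries

We may assume $n\ge q_1\ge\dots\ge q_m$ and $m\le n$, since only the $n$ largest capacities are needed. Add dummy jobs of length and weight zero until there are $\sum_iq_i\le n^2$ jobs. Every feasible schedule now fills every machine exactly.

Let $\rho_j=w_j/p_j$, with $\rho_j=0$ for dummy jobs. By Smith's rule [10], each machine runs its jobs in nonincreasing order of $\rho_j$. The cost of an assignment is thus

$$\sum_j\rho_jp_j^2+\sum_{j<j'\text{ on the same machine}}\min\{\rho_j,\rho_{j'}\}\,p_jp_{j'}. \tag{1}$$

Fix $\delta\le1/2$ with $1/\delta$ a positive integer. Throughout, $O(\cdot)$ hides only absolute constants, and "polynomial" means polynomial of fixed degree in the input length and $1/\delta$. Round each positive $p_j$ up to a power of $1+\delta$, and each positive $\rho_j$ up to a power of $(1+\delta)^2$. This multiplies (1) by a factor between $1$ and $(1+\delta)^4$. We work with the rounded instance from now on.

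Jobs with the same pair $(p_t,\rho_t)$ form a *type* $t$. Let $\nu_t$ be their number and let $d_t=\rho_tp_t^2$. For an integer $a$, *class* $a$ consists of the types with $\rho_t=r_a:=(1+\delta)^{2a}$. The dummy type is in no class.

Vectors are indexed by types and compared coordinatewise. For $z\ge0$, with $\{z_t\}$ denoting the fractional part, put

$$|z|=\sum_tz_t,\qquad \ell_a(z)=\sum_{t\text{ in class }a}p_tz_t,\qquad R(z)=\sum_ar_a\ell_a(z)^2,$$

$$Q(z)=\sum_{a,a'}\min\{r_a,r_{a'}\}\,\ell_a(z)\ell_{a'}(z),\qquad D(z)=\sum_td_tz_t,$$

$$V(z)=\sum_td_t\{z_t\}(1-\{z_t\}),\qquad P(z)=Q(z)-D(z)+V(z).$$

Write $D_0=D(\nu)$. A *fractional schedule* consists of vectors $z_i\ge0$ with $|z_i|=q_i$ and $\sum_iz_i=\nu$. If it is integral, then by (1) its cost is $D_0+\frac12\sum_iP(z_i)$.

Fix an optimal integral schedule $(y_i^*)$, of cost $Z^*$, and set

$$P^*=\sum_iP(y_i^*),\qquad \Phi=\sum_iQ(y_i^*)=P^*+D_0\le2Z^*. \tag{2}$$

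**Lemma 1** *The form $Q$ is positive semidefinite. Moreover, for $z,e\ge0$:*

*(a) $P$ and $Q$ are nondecreasing, $Q(z)+Q(e)\le Q(z+e)$, and $0\le P(z)\le Q(z)\le P(z)+D(z)$;*

*(b) $P(z+e)-P(z)\le Q(z+e)-Q(z)\le\delta Q(z)+\frac2\delta Q(e)$;*

*(c) $R(z)\le Q(z)\le\Gamma R(z)$, where $\Gamma=3/\delta$.*

**Proof.** We have $Q(z)=\int_0^\infty(\sum_{a:r_a\ge u}\ell_a(z))^2\,du$, and all coefficients of $Q$ are nonnegative. Also,

$$P(z)=\sum_{t\ne t'}\min\{\rho_t,\rho_{t'}\}p_tp_{t'}z_tz_{t'}+\sum_td_t\varphi(z_t), \tag{3}$$

where $\varphi$ interpolates the values $h(h-1)$, $h=0,1,2,\dots$, linearly. The difference $Q(z)-P(z)=\sum_td_t(\lfloor z_t\rfloor+\{z_t\}^2)$ is nondecreasing and lies between $0$ and $D(z)$. This proves (a) and the first inequality in (b). The second inequality holds for every positive semidefinite form, by Cauchy–Schwarz.

For (c), the lower bound keeps only the terms $a=a'$. The upper bound follows from

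$$\min\{r_a,r_{a'}\}\ell_a\ell_{a'}\le(1+\delta)^{-|a-a'|}\,\frac{r_a\ell_a^2+r_{a'}\ell_{a'}^2}{2} \tag{4}$$

and $\sum_{h\in\mathbb Z}(1+\delta)^{-|h|}=1+2/\delta\le\Gamma$. ■

In particular, $Q$ is convex and $Q(z_1+\dots+z_k)\le k\sum_iQ(z_i)$. The next lemma applies the pipage rounding of Ageev and Sviridenko [1].

**Lemma 2** *A rational fractional schedule can be made integral in polynomial time without increasing $\sum_iP(z_i)$.*

**Proof.** Join machine $i$ to type $t$ when $z_{it}$ is not an integer. All row and column sums are integers, so no vertex has degree one. If there is an edge, there is therefore a simple cycle. Add and subtract $\theta$ alternately along it, keeping each entry between its original floor and ceiling.

On each machine of the cycle, two distinct coordinates move in opposite directions, and $\varphi$ is affine on their ranges. By (3), the objective is concave in $\theta$. One endpoint of the allowed interval is thus no worse than $\theta=0$. Moving there makes another entry integral and introduces no new denominator. Repeat until no edge remains. ■

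It remains to find a fractional schedule with $\sum_iP(z_i)\le P^*+O(\delta)\Phi$.

## 3 Two Special Cases

We first treat a bounded number of machines that may select their jobs freely, and then a large block of machines of equal capacity.

**A bounded number of machines.** Consider $k$ machines, divided into sets $I_1$ and $I_2$, with integer capacities $q_i'$ of sum at most $|\nu|$. A *filling* consists of vectors $x_i\ge0$ with $|x_i|=q_i'$ and $\sum_ix_i\le\nu$. Its value is

$$H(x)=\sum_{i\in I_1}P(x_i)+\frac4\delta\sum_{i\in I_2}Q(x_i). \tag{5}$$

The following proof partitions the ratios with a variable offset, as in [9]. It also combines enumeration with a basic solution, as Frieze and Clarke [5] did for knapsack problems.

**Lemma 3** *Let $H^*$ be the least value of an integral filling. A rational filling $x$ with $H(x)\le H^*+O(\delta)(H^*+D_0)$ can be found in time $2^{(k/\delta)^{O(1)}}$ times a polynomial.*

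**Proof.** Let $y$ be an integral filling of value $H^*$. Put $c_i=1$ on $I_1$ and $c_i=4/\delta$ on $I_2$. Then

$$H(x)=\sum_ic_iQ(x_i)-\sum_{i\in I_1}D(x_i)+\sum_{i\in I_1}V(x_i),\qquad \sum_ic_iQ(y_i)\le H^*+D_0. \tag{6}$$

*Groups.* Cut the class indices $\mathbb Z$ into intervals of length $L=3/\delta^3$, called groups. We try all $L$ offsets. Let $\kappa_a$ be the sum of $(1+\delta)^{-|a-a'|}$ over all integers $a'$ outside the group of $a$. For a group $g$ and a vector $\lambda$ of class loads, define

$$Q_g(\lambda)=\sum_{a,a'\in g}\min\{r_a,r_{a'}\}\lambda_a\lambda_{a'}+\sum_{a\in g}\kappa_ar_a\lambda_a^2 .$$

This form is positive semidefinite and has nonnegative coefficients. By (4), we have $Q_g(\lambda)\le\Gamma\sum_{a\in g}r_a\lambda_a^2$ and

$$Q(z)\le\sum_gQ_g(\ell(z))\le Q(z)+\sum_a\kappa_ar_a\ell_a(z)^2. \tag{7}$$

The average of $\kappa_a$ over the offsets is at most

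$$\sum_{h\in\mathbb Z}\frac{|h|}{L}(1+\delta)^{-|h|}=\frac{2(1+\delta)}{\delta^2L}\le\delta .$$

Hence some offset satisfies

$$\sum_{i,g}c_iQ_g(\ell(y_i))\le(1+\delta)\sum_ic_iQ(y_i). \tag{8}$$

From now on we ignore classes and groups that contain no jobs.

*Patterns.* Let $D^a$ and $D^g$ be the sums of $d_t\nu_t$ over class $a$ and group $g$, respectively. A type $t$ of class $a$ is *heavy* if $d_t\ge\delta^2D^a/k$. The class contains at most $k/\delta^2$ heavy jobs. The values $d_t$ of its other types are distinct terms of a geometric sequence of ratio $(1+\delta)^2$, so

$$\sum_{t\text{ in class }a,\text{ not heavy}}d_t\le2\delta D^a/k. \tag{9}$$

Let $\bar p_a$ be the largest processing time in class $a$. A *pattern* $\pi$ for group $g$ specifies, for each machine $i$:

- the number of jobs of each heavy type of $g$;
- for each $a\in g$, a load bound $\lambda_{ia}=(\delta^2/k)\bar p_a(1+\delta)^h$, where $h$ ranges from $0$ to the first integer for which this value is at least $n\bar p_a$.

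Let $X_{g\pi}$ be the polytope of tuples $(x_i)$ of nonnegative vectors, supported on the types of $g$, that have these heavy coordinates and satisfy $\sum_ix_i\le\nu$ and $\ell_a(x_i)\le\lambda_{ia}$. Discard patterns whose polytope is empty. On $X_{g\pi}$ define the affine function

$$A_{g\pi}(x)=\sum_ic_iQ_g(\lambda_i)-\sum_{i\in I_1}D(x_i).$$

The dummy type forms one more group. It has a single pattern, with no heavy types or load bounds, and $A_{g\pi}=0$.

*The linear program.* Choose weights $\xi_{g\pi}\ge0$ and points $x^{g\pi}\in X_{g\pi}$ so as to

$$\begin{aligned}&\text{Minimize}&&\sum_{g,\pi}\xi_{g\pi}A_{g\pi}(x^{g\pi})\\&\text{subject to}&&\sum_\pi\xi_{g\pi}=1\ \text{ for all }g,\qquad\sum_{g,\pi}\xi_{g\pi}|x_i^{g\pi}|=q_i'\ \text{ for all }i.\end{aligned}$$

This is a linear program in the variables $\xi_{g\pi}$ and $\xi_{g\pi}x^{g\pi}$. For the $k/\delta$ groups of largest $D^g$ (all groups, if there are fewer), we allow just one pattern each, and we try every such choice.

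The filling $y$ determines a pattern in each group, with $\lambda_{ia}\le(1+\delta)\ell_a(y_i)+(\delta^2/k)\bar p_a$. Since $r_a\bar p_a^2\le D^a$, these patterns satisfy

$$Q_g(\lambda_i)\le(1+\delta)^3Q_g(\ell(y_i))+\frac2\delta\cdot\frac{\delta^4}{k^2}\,\Gamma D^g .$$

After multiplication by $c_i$ and summation over $i$ and $g$, the last terms total at most $24\delta D_0$. By (6) and (8), one of our programs has optimum at most $H^*+O(\delta)(H^*+D_0)$.

*The filling.* Solve that program, drop the patterns of weight zero, and freeze the points $x^{g\pi}$. Compute a basic optimal solution in the weights alone. There is one equation per group and there are $k$ further equations. So at most $k$ groups use more than one pattern; call them *mixed*. A mixed group was not enumerated, and hence has $D^g\le\delta D_0/k$.

The tuple $x=\sum_{g,\pi}\xi_{g\pi}x^{g\pi}$ is a filling. By (6), (7) and the convexity and monotonicity of $Q_g$, its value exceeds the optimum of the program by at most $\sum_iV(x_i)$.

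A mixed group contributes at most $D^g$ to this sum, because $V\le D$. The mixed groups thus contribute at most $\delta D_0$. In the other groups all heavy coordinates are integers, so by (9) they contribute at most $\delta D_0/2$. Therefore the best filling over all trials meets the claimed bound.

The numbers of patterns and trials are at most $2^{h}(\ln 3n)^h$ for an integer $h=(k/\delta)^{O(1)}$. The running time follows from $(\ln 3n)^h\le h!\cdot3n$. ■

**A block of equal capacity.** Put

$$\eta=\delta^5,\qquad M=(\eta^{-2}+1)^{3+\lceil\log_{1+\delta}\eta^{-2}\rceil}.$$

The next lemma shows that a large block can imitate any distribution on job sets, however many classes occur. It can also absorb a surplus $s$ at a cost inversely proportional to its size.

**Lemma 4** *Let $B$ be a positive multiple of $M/\eta$. Let $Y\ge0$ be a random integral vector with $|Y|=q$, given by an explicit list of outcomes and rational probabilities. Let $f,s\ge0$ be rational vectors with $|f|=Bq$ and $f\le B\,\mathrm E[Y]+s$. In time polynomial in $B$ and the length of these data, we can find deterministically $z_1,\dots,z_B\ge0$ with $|z_i|=q$, $\sum_iz_i=f$, and*

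$$\sum_{i=1}^BP(z_i)\le B\,\mathrm E[P(Y)]+O(\delta)B\,\mathrm E[Q(Y)]+\frac{8Q(s)}{\delta^3B}.$$

**Proof.** The case $q=0$ is trivial, so let $q>0$. Write $b=\mathrm E[Y]$ and $\bar Q=\mathrm E[Q(Y)]\ge Q(b)$. Let $Y^a$ be the restriction of $Y$ to class $a$, and put $\mu_a=\ell_a(b)$ and $\sigma_a=\mathrm E|Y^a|$. Classes with $\mu_a=0$ never occur in $Y$ and need no labels below.

*Labels.* Call $Y^a$ *regular* if $\ell_a(Y)\le\mu_a/\eta$ and $|Y^a|\le\sigma_a/\eta$. By Markov's inequality, this fails with probability at most $2\eta$. A type of class $a$ is *large* if $p_t\ge\eta\mu_a$, and *small* otherwise. The *label* of a regular $Y^a$ consists of its large coordinates and the two numbers

$$\lfloor\ell_a(Y)/(\eta\mu_a)\rfloor,\qquad\lfloor|Y^a|/(\eta\sigma_a)\rfloor .$$

At most $1+\log_{1+\delta}\eta^{-2}$ large types occur in regular outcomes, and every entry of a label is at most $\eta^{-2}$. So each class has at most $M$ labels.

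Let $\alpha_{ah}$ be the probability that $Y^a$ is regular with label $h$. When $\alpha_{ah}>0$, let $u_{ah}$ be the conditional mean of $Y^a$ on this event. Let $Y^\circ$ be the sum of those $Y^a$ that are regular. Obtain $U$ from $Y^\circ$ by replacing each such $Y^a$ with the vector $u_{ah}$ of its label. Then $U$ and $Y^\circ$ agree on large types, and

$$\mathrm E[U]=\mathrm E[Y^\circ]\le b,\qquad|U|\le(1+\eta)q,\qquad\ell_a(U)\le\ell_a(Y^\circ+\eta b).$$

Consequently $Q(U)\le(1+\delta)Q(Y^\circ)+2\eta^2\bar Q/\delta$. Since the large coordinates of $U$ are integers,

$$P(U)\le Q(U)-D(Y^\circ)+\sum_{t\text{ small}}d_tY_t .$$

The last sum has mean at most $\eta\sum_ar_a\mu_a^2\le\eta\bar Q$. Using $Q(Y^\circ)-D(Y^\circ)=P(Y^\circ)\le P(Y)$, we obtain

$$\mathrm E[P(U)+\delta Q(U)]\le\mathrm E[P(Y)]+O(\delta)\bar Q. \tag{10}$$

Only irregular outcomes contribute to $\ell_a(b-\mathrm E[U])$. By Cauchy–Schwarz, its square is at most $2\eta\,\mathrm E[\ell_a(Y)^2]$. Lemma 1(c) gives

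$$Q(b-\mathrm E[U])\le2\eta\Gamma\bar Q=6\delta^4\bar Q. \tag{11}$$

*Sampling.* Take $B'=(1-\delta^2)B$ independent copies of $Y$, with corresponding vectors $U_1,\dots,U_{B'}$. Let $N_{ah}$ count the copies in which class $a$ has label $h$. Put

$$v=\sum_{a,h}|N_{ah}-B'\alpha_{ah}|\,u_{ah},\qquad G=\Gamma M\sum_{a,h}r_a(N_{ah}-B'\alpha_{ah})^2\ell_a(u_{ah})^2 .$$

Then $B'\,\mathrm E[U]-\sum_iU_i\le v$. Also $Q(v)\le G$, by Lemma 1(c) and Cauchy–Schwarz over the labels of each class. The variance of $N_{ah}$ is at most $B\alpha_{ah}$. Jensen's inequality and $M\le\eta B$ therefore give

$$\mathrm E[G]\le\Gamma MB\,\mathrm E[R(Y)]\le3\delta^4B^2\bar Q .$$

Together with (10), this shows that some outcome satisfies

$$\sum_{i=1}^{B'}\big(P(U_i)+\delta Q(U_i)\big)+\frac{8G}{\delta^3B}\le B\,\mathrm E[P(Y)]+O(\delta)B\bar Q. \tag{12}$$

The left side is a sum of terms that each depend on at most two copies. Its conditional expectations can thus be computed exactly, and we find such an outcome by fixing the copies one at a time.

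*Completion.* Put $z_i'=U_i/(1+\eta)$ for $i\le B'$, and $z_i'=0$ for $B'<i\le B$. Then $|z_i'|\le q$. Whenever $\sum_iz'_{it}>f_t$, scale down coordinate $t$ in all these vectors until equality holds.

Let $e=f-\sum_iz_i'$, which is the positive part of $f-\sum_iU_i/(1+\eta)$. We have

$$Bb-\frac{\sum_iU_i}{1+\eta}=\Big(B-\frac{B'}{1+\eta}\Big)b+\frac{B'(b-\mathrm E[U])}{1+\eta}+\frac{B'\,\mathrm E[U]-\sum_iU_i}{1+\eta}.$$

Hence $e\le s+2\delta^2Bb+B(b-\mathrm E[U])+v$, and (11) yields

$$Q(e)\le4Q(s)+4G+40\delta^4B^2\bar Q. \tag{13}$$

We left $\delta^2B$ machines empty, so $|e|=\sum_i(q-|z_i'|)\ge\delta^2Bq$. The numbers $\theta_i=(q-|z_i'|)/|e|$ sum to one and are at most $1/(\delta^2B)$. Set $z_i=z_i'+\theta_ie$. Then $|z_i|=q$ and $\sum_iz_i=f$. By Lemma 1,

$$\sum_{i=1}^BP(z_i)\le\sum_{i=1}^{B'}\big(P(U_i)+\delta Q(U_i)\big)+\frac{2Q(e)}{\delta^3B}.$$

Now apply (13) and (12). ■

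## 4 Approximation Algorithm for $P/q_i/\sum w_jC_j$

Define constants, depending only on $\delta$, by

$$K_0=1,\qquad B_l=K_lM/\eta,\qquad K_{l+1}=K_l+B_l^2 .$$

For integers $0\le l<\delta^{-2}$ and $0\le h<B_l$, we build a *modified instance*. Write $K=K_l$, $B=B_l$ and $K'=K+hB$. Append machines of capacity zero so that $m-K'$ is a positive multiple of $B$, and introduce an artificial machine $0$. Let

$$I_1=\{1,\dots,K\},\qquad I_2=\{0\}\cup\{K+1,\dots,K'\},\qquad I_3=\{K'+1,\dots,m\}.$$

Cut $I_3$ into *blocks* of $B$ consecutive machines. For $i\in I_3$, let $q_i'$ be the smallest capacity in its block. For $1\le i\le K'$, let $q_i'=q_i$. Machine $0$ collects the lost positions:

$$q_0'=\sum_{i\in I_3}(q_i-q_i').$$

The total capacity is still $|\nu|$. Besides the function $H$ of (5), we use

$$T(y)=\delta\sum_{i\in I_1}Q(y_i)+\frac4\delta\sum_{i\in I_2}Q(y_i)+\sum_{i\in I_3}P(y_i).$$

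**Algorithm A**

Carry out the following steps for every pair $(l,h)$, and return the cheapest schedule found.

1. **Filling:** Use Lemma 3 to compute a filling $x$ of $I_1\cup I_2$.

2. **LP Solving:** Use Lemma 6 to compute random job vectors $Y_0,\dots,Y_m$ for the modified instance. Put $b_i=\mathrm E[Y_i]$.

3. **Merging:** Use Lemma 7 to obtain a vector $z_i$ for each $i\in I_1\cup I_2$ and a vector $f^\beta$ for each block $\beta$.

4. **Spreading:** Use Lemma 4 to divide each $f^\beta$ into vectors $z_i$, $i\in\beta$.

5. **Rounding:** If $q_0'>0$, add $\frac{q_i-q_i'}{q_0'}z_0$ to $z_i$ for every $i\in I_3$. Delete machine $0$ and apply Lemma 2. ■

## 5 Analysis of the Approximation Method

We first show that one of the modified instances loses little. The shift in the proof is the linear grouping of Fernandez de la Vega and Lueker [4], applied to capacities.

**Lemma 5** *For some pair $(l,h)$, the modified instance has an integral schedule $\hat y$ with*

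$$H(\hat y)+T(\hat y)\le P^*+20\delta\Phi .$$

**Proof.** Put $q_i=0$ and $y_i^*=0$ for all indices beyond the original machines. The $\delta^{-2}$ ranges $(K_l,K_{l+1}]$ are disjoint, so on one of them $\sum Q(y_i^*)\le\delta^2\Phi$. That range consists of $B$ runs of $B$ machines. On one run, say $(K',K'+B]$, the sum is at most $\delta^2\Phi/B$. This fixes $l$ and $h$. The vector $u=\sum_{K'<i\le K'+B}y_i^*$ then satisfies $Q(u)\le\delta^2\Phi$.

Let $\hat y_i=y_i^*$ for $1\le i\le K'$. Give each $i\in I_3$ the jobs $y^*_{i+B}$. They fit, since $i+B$ lies beyond the block of $i$ and so $q_{i+B}\le q_i'$. Exactly the jobs of $u$ remain, and exactly $|u|$ positions are free on $I_3\cup\{0\}$. Fill these positions arbitrarily, and let $e_i$ be the part of $u$ given to machine $i$.

By Lemma 1(a), $\sum_iQ(e_i)\le\delta^2\Phi$. Using Lemma 1(b) on $I_3$, we get

$$\sum_{i\in I_1\cup I_3}P(\hat y_i)\le P^*+3\delta\Phi,\qquad\sum_{i\in I_2}Q(\hat y_i)\le2\delta^2\Phi,\qquad\sum_{i\in I_1}Q(\hat y_i)\le\Phi .$$

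Add these inequalities with multipliers $1$, $8/\delta$ and $\delta$. ■

**Lemma 6** *For a modified instance we can compute, in time polynomial in its length and $1/\delta$, explicit distributions of integral vectors $Y_i\ge0$ such that:*

- *$|Y_i|=q_i'$ and $\sum_i\mathrm E[Y_i]=\nu$;*
- *machines in the same block have the same distribution;*
- *$\mathrm E[T(Y)]\le(1+2\delta)T(y)$ for every integral schedule $y$ of that instance.*

This amounts to solving a configuration linear program approximately (see Appendix).

Steps 1 and 2 are carried out independently of each other. To combine them we use the theorem of Mendelsohn and Dulmage [7]: *if $\mathcal M_1$ and $\mathcal M_2$ are matchings in a bipartite graph, then their union contains a matching that covers every left vertex covered by $\mathcal M_1$ and every right vertex covered by $\mathcal M_2$.*

**Lemma 7** *Let $s=\sum_{i\in I_1}b_i$. In time polynomial in the length of $x$ and $(b_i)$, we can find nonnegative vectors $z_i$ $(i\in I_1\cup I_2)$ and $f^\beta$ (one for each block), with total sum $\nu$, such that:*

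*(a) $z_i=x_i$ for $i\in I_1$;*

*(b) $|z_i|=q_i'$ and $z_i\le x_i+b_i$ for $i\in I_2$;*

*(c) $|f^\beta|=\sum_{i\in\beta}q_i'$ and $f^\beta\le\sum_{i\in\beta}b_i+\theta_\beta s$, where $\theta_\beta\ge0$ and $\sum_\beta\theta_\beta\le1$.*

**Proof.** We first claim that (a) and (b) can be met together with

$$\sum_{i\in I_2}b_i\ \le\sum_{i\in I_1\cup I_2}z_i\ \le\ \nu. \tag{14}$$

Let $\Delta$ be a common denominator of all the $x_i$ and $b_i$. Create $\Delta q_i'$ left vertices for each $i\in I_1\cup I_2$, and $\Delta\nu_t$ right vertices for each type $t$. The filling $x$ gives a matching $\mathcal M_1$ with $\Delta x_{it}$ edges between machine $i$ and type $t$. It covers all left vertices. In the same way, $(b_i)_{i\in I_2}$ gives a matching $\mathcal M_2$, which avoids the vertices of $I_1$.

Take the matching supplied by the theorem, and let $\Delta z_{it}$ count its edges between $i$ and $t$. This proves the claim. Since (a), (b) and (14) are linear conditions, we can find a solution by linear programming without building the graph.

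Put $f=\nu-\sum_{i\in I_1\cup I_2}z_i$ and $\bar b=\sum_{i\in I_3}b_i$. Then $|f|=|\bar b|$, and (14) gives $0\le f\le\bar b+s$. Start each block $\beta$ with the vector $\sum_{i\in\beta}b_i$. Whenever $f_t<\bar b_t$, multiply coordinate $t$ in all blocks by $f_t/\bar b_t$.

What remains of $f$ is $(f-\bar b)^+\le s$, and its size equals the total free capacity of the blocks. If it is nonzero, divide it among the blocks in proportion to their free capacities. These proportions are the $\theta_\beta$. Otherwise take all $\theta_\beta=0$. ■

## 6 The General Case

For every pair $(l,h)$, Lemmas 7 and 4 produce a fractional schedule of the modified instance. Step 5 restores the original capacities, so Algorithm A always returns a feasible schedule.

To bound its cost, consider the pair of Lemma 5. Both $H(\hat y)$ and $T(\hat y)$ are nonnegative and $O(\Phi)$. The restriction of $\hat y$ to $I_1\cup I_2$ is an integral filling. Lemmas 3, 5 and 6 therefore give

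$$H(x)+\mathrm E[T(Y)]\le P^*+O(\delta)\Phi. \tag{15}$$

In particular, $\mathrm E[T(Y)]=O(\Phi)$. Let $z_i$ denote the vectors at the end of Step 4.

**The machines in $I_3$.** By convexity and the definition of $T$,

$$Q(s)\le K\sum_{i\in I_1}\mathrm E[Q(Y_i)]\le\frac K\delta\,\mathrm E[T(Y)].$$

Since $B\ge K/\delta^5$, the surplus terms in Lemma 4 add up to

$$\sum_\beta\frac{8Q(\theta_\beta s)}{\delta^3B}\le\frac{8K}{\delta^4B}\,\mathrm E[T(Y)]=O(\delta)\Phi .$$

Moreover, $\sum_{i\in I_3}\mathrm E[Q(Y_i)]\le\mathrm E[T(Y)]+D_0=O(\Phi)$. Summing Lemma 4 over the blocks, we get

$$\sum_{i\in I_3}P(z_i)\le\sum_{i\in I_3}\mathrm E[P(Y_i)]+O(\delta)\Phi. \tag{16}$$

By Lemma 1(a), it follows that $\sum_{i\in I_3}Q(z_i)=O(\Phi)$.

**The machines in $I_2$.** Lemma 7(b) and convexity give

$$Q(z_i)\le2Q(x_i)+2\,\mathrm E[Q(Y_i)]. \tag{17}$$

By Lemma 1, distributing $z_0$ in Step 5 raises $\sum_{i\in I_3}P(z_i)$ by at most

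$$\delta\sum_{i\in I_3}Q(z_i)+\frac2\delta Q(z_0)=O(\delta)\Phi+\frac2\delta Q(z_0).$$

Every other machine in $I_2$ has $P(z_i)\le\frac2\delta Q(z_i)$.

Let $\tilde z$ be the fractional schedule passed to Lemma 2. Combining these bounds with Lemma 7(a), and then using (16), (17) and (15), we find

$$\begin{aligned}\sum_{i=1}^mP(\tilde z_i)&\le\sum_{i\in I_1}P(x_i)+\frac2\delta\sum_{i\in I_2}Q(z_i)+\sum_{i\in I_3}P(z_i)+O(\delta)\Phi\\&\le H(x)+\mathrm E[T(Y)]+O(\delta)\Phi\\&\le P^*+O(\delta)\Phi .\end{aligned}$$

By Lemma 2 and (2), the output costs at most $(1+O(\delta))Z^*$. Undoing the initial rounding loses a factor of at most $(1+\delta)^4$. A suitable $\delta=\Theta(\epsilon)$ thus gives the ratio $1+\epsilon$.

Finally, $K_{l+1}\le2(K_lM/\eta)^2$. Hence $K'$, $B$ and the number of pairs $(l,h)$ are all at most $2^{2^{O(1/\delta^2)}}$. Step 1 uses Lemma 3 with $k=K'+1$. The other steps are polynomial in these quantities and in the length of their input. We have proved our main result.

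**Theorem 1** *For every $\epsilon\in(0,1]$, Algorithm A is a deterministic $(1+\epsilon)$-approximation algorithm for $P/q_i/\sum w_jC_j$, where the number of identical machines and their capacities are part of the input. It respects every capacity. On an instance of length $|I|$ it runs in time*

$$2^{2^{2^{O(1/\epsilon^2)}}}\cdot|I|^{O(1)}.$$

**Remark.** Taking all $q_i=q$ gives the model of [14] on any number of machines. Taking $\sum_iq_i=n$ prescribes the exact number of jobs on each machine, which includes perfectly balanced schedules. Taking all $q_i=n$ gives the strongly NP-hard problem without capacities, so the dependence on $1/\epsilon$ cannot be made polynomial unless P = NP.

## 7 Appendix

The configuration linear program for weighted completion time without capacities was approximated by Sviridenko and Wiese [11]. We give a direct flow formulation, based on a rounded dynamic program in the spirit of [8, 13].

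**Proof of Lemma 6.** Number the types $1,\dots,\tau$ in nonincreasing order of $\rho_t$, where $\tau\le n+1$. For an integral vector $y$, let $S_t=\sum_{t'<t}p_{t'}y_{t'}$. Then

$$Q(y)=\sum_t\big(2\rho_tp_ty_tS_t+d_ty_t^2\big),\qquad P(y)=\sum_t\big(2\rho_tp_ty_tS_t+d_ty_t(y_t-1)\big). \tag{18}$$

For each machine $i$, build a layered graph on the states $(t,c,\tilde S)$ reachable from $(1,0,0)$, as follows. For $t\le\tau$ and each $y_t\in\{0,\dots,\nu_t\}$ with $c+y_t\le q_i'$, an arc leads to $(t+1,c+y_t,\tilde S')$. Here $\tilde S'$ is $\tilde S+p_ty_t$ rounded up to a power of $1+\delta/\tau$, with zero left unchanged. The graph has polynomial size.

The sinks are the states with $t=\tau+1$ and $c=q_i'$. Paths to the sinks correspond exactly to the integral vectors $0\le y\le\nu$ with $|y|=q_i'$.

The cost of an arc is the $t$-th term of the formula in (18) that $T$ uses for machine $i$, with $\tilde S$ in place of $S_t$, multiplied by that machine's coefficient in $T$. Along every path,

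$$S_t\le\tilde S\le(1+\delta/\tau)^\tau S_t\le(1+2\delta)S_t .$$

So the cost of a path is between $1$ and $1+2\delta$ times the contribution of its vector to $T$.

Send one unit of flow through each graph at minimum total cost, subject to one further equation for each type $t$: the flow on the arcs of layer $t$, weighted by $y_t$ and summed over all machines, must equal $\nu_t$. This is a linear program of polynomial size. Every integral schedule $y$ gives a feasible solution of cost at most $(1+2\delta)T(y)$.

Decomposing an optimal flow into paths yields distributions of polynomial support, with $\sum_i\mathrm E[Y_i]=\nu$ and $\mathrm E[T(Y)]$ at most the optimum. Within each block, replace the distributions by their uniform mixture. This changes neither $\sum_i\mathrm E[Y_i]$ nor $\mathrm E[T(Y)]$. ■
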